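# A square-root law for learning from related tasks

Claude

*Autonomous unpublished manuscript*

**Abstract** Multiple task learning rests on the hope that many small samples from related tasks can replace one large sample from a single task. Known guarantees confirm this for particular algorithms and hypothesis classes. We determine how far it holds for arbitrary statistical procedures on arbitrary domains.

We show that a procedure that needs $N$ examples of one task can be simulated from related tasks with only about $\sqrt N$ examples each. More precisely, $n$ tasks with $m$ examples each are worth $m\min\{m,\log n\}$ examples of a single task, up to factors polynomial in $\log N$ and in the metric entropy of the set of tasks. The transformations relating the tasks may be unknown, non-invertible and approximate. The rate is optimal already for cyclic shifts. For tasks related by $k$ transformations, we also show that $o(N)$ examples per task always suffice if and only if $\log k=o(N)$.

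**Keywords** Learning theory · Multi-task learning · Task relatedness · Sample complexity · Database integration · Mixture models

## 1 Introduction

Data often arrive in many small pieces. Each camera in a building, or each database in an organization, records a few examples of the same phenomenon in its own way. A method that would succeed on one large, uniformly recorded sample may be useless on every one of these pieces. It is natural to ask what the pieces are worth together.

Ben-David and Schuller Borbely (2008) gave this question a precise setting. Tasks are $\mathcal F$-related if they are images of one distribution under members of a set $\mathcal F$ of transformations. The extra tasks serve to learn whatever is invariant under $\mathcal F$, and the goal is to do so without first integrating the samples. Those authors bound the error of empirical risk minimization in this setting. For rectangles under shifts, they compare $n$ samples of size $m$ with a single larger sample.

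We make this comparison for all procedures at once. Suppose that some test, estimator or learning algorithm works when given $N$ examples of one task. We assume nothing else about it, and nothing about the domain. We show that it can be simulated from $n$ related samples of size $m$ whenever $N$ is at most about

$$m\cdot\min\{m,\log n\},\tag{1.1}$$

and that no better general guarantee is possible. Thus extra tasks reduce the number of examples needed per task from $N$ to about $\sqrt N$, and in the worst case no further.

The word "about" hides powers of $\log(Nk)$, where $k$ is the number of tasks that can be told apart at resolution roughly $N^{-1/2}$. For finite $\mathcal F$ we have $k\le|\mathcal F|$. For a bounded, finite-dimensional family acting on a regular distribution, $\log k=O(\log N)$. The learner needs only a bound on $k$.

The proof has two parts. First, the learner looks for a grouping of its examples that the given procedure cannot tell from the correct grouping. The two may be very different, and this freedom removes all dependence on the domain. Second, competing groupings are compared by unbiased statistics built from polynomials. These detect differences of order $1/m$ between tasks, although a single sample resolves only $1/\sqrt m$.

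Sect. 2 describes the model and Sect. 3 the learning paradigm. Sect. 4 proves the upper bound in (1.1), and Sect. 5 proves the lower bounds. Sect. 6 treats finite sets of tasks, including regimes in which polynomially many samples suffice.

### 1.1 Previous work

The bounds of Baxter (2000), Ben-David et al. (2002) and Ben-David and Schuller Borbely (2008) come from uniform convergence over a family of hypothesis classes. Aliakbarpour et al. (2024) and Alon et al. (2024) ask how few examples per task suffice when tasks are plentiful, and answer in terms of the classes involved. None of these results applies to a general procedure.

The closest result that we know concerns a domain of two points. Given $n$ coins, each tossed $m$ times, the distribution of their biases can be estimated to accuracy about $\max\{1/m,1/\sqrt{m\log n}\}$ over a wide range of parameters (Tian et al. 2017; Vinayak et al. 2019). This is (1.1) for coins, and we use the univariate approximation behind it. Our result is that the same law holds on every domain.

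Mixtures of $k$ arbitrary distributions are identifiable from samples of size $2k-1$, and not from smaller ones (Vandermeulen and Scott 2019). On finite domains they can be learned with a sample size per task that is polynomial in $k$ and a number of tasks that grows with the domain (Rabani et al. 2014; Li et al. 2015). Our sample size is polylogarithmic in $k$, and our number of tasks does not depend on the domain.

We borrow several techniques.

- Enumerating the partitions of a sample follows Goldreich et al. (1998), and selecting by pairwise tests follows Birgé (1983).
- Lemma 1 is the regularity argument of Trevisan et al. (2009), with tests that depend on the current model as in Dwork et al. (2021). Marcussen et al. (2025) connect such arguments to Hellinger distance.
- Lemma 2 is a compression bound in the manner of Littlestone and Warmuth (1986).
- Lemma 5 adapts the isolation method of Valiant and Vazirani (1986), in the polynomial form of Aspnes et al. (1994), to inputs that need not be close to Boolean.
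- The lower bounds match moments over a cyclic group, as in multi-reference alignment (Bandeira et al. 2020).

## 2 A model for comparing many small samples with one large sample

Let $Z$ be a space of examples; in classification, $Z=\mathcal X\times\{0,1\}$. All sets and functions are assumed measurable. A *task* is a distribution on $Z$. We write $\mu g$ for the expectation of $g$ under $\mu$. The letters $C$ and $c$ denote positive absolute constants. Throughout, $k\ge2$ and $0<\epsilon,\delta\le1/2$.

The Hellinger distance between tasks with densities $p$ and $q$ is $d(P,Q)=\|\sqrt p-\sqrt q\|_2$. Its square is convex in each argument, and for every event $A$,

$$\big|\sqrt{P(A)}-\sqrt{Q(A)}\big|\le d(P,Q),\qquad \mathrm{TV}(P^N,Q^N)\le\sqrt N\,d(P,Q).\tag{2.1}$$

Following Baxter (2000), an *environment* $\Pi$ is a distribution over tasks. Let $\Pi^{(t)}=\int P^t\,d\Pi(P)$ be the law of $t$ examples from one random task. The learner receives $n$ independent samples from $\Pi^{(m)}$.

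**Definition 1** An environment is *$(k,r)$-clustered* if it is concentrated on $k$ disjoint sets of tasks, each of Hellinger diameter at most $r$. These sets are its *clusters*. We write $\pi_j$ for the mass of cluster $j$ and $\bar P_j$ for its mean task.

By convexity, every task in cluster $j$ is within distance $r$ of $\bar P_j$.

For $f:\mathcal X\to\mathcal X$, let $f[P]$ be the law of $(f(x),b)$ when $(x,b)\sim P$. The definition covers the following kinds of $\mathcal F$-related tasks.

- If $|\mathcal F|\le k$, any environment on the tasks $f[P]$ is $(k,0)$-clustered. The maps need not be invertible.
- Let $\mathcal F$ consist of the shifts of $\mathbb R^s$ by vectors $v\in[-1,1]^s$. Suppose that a shift by $v$ moves $P$ by $O(\|v\|^\alpha)$ in Hellinger distance, for some $\alpha>0$. The uniform distribution on a cube, labeled by a rectangle, has $\alpha=1/2$. Then for any $r$ we may take $k=O(r^{-s/\alpha})$.
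- If each task is only within distance $r'$ of a task of either form, then $r$ increases by at most $2r'$.

Our results also apply to a fixed list of tasks. Given a list of length at least $n^2/\delta$, draw $n$ indices independently and uniformly. They are distinct with probability at least $1-\delta$. Up to this failure probability, we obtain $n$ samples from the environment that is uniform on the list.

### 2.1 Our notion of simulation

**Definition 2** A *test of size $N$* is a function $T:Z^N\times Z^N\to\{0,1\}$. We write $T_w=T(\cdot,w)$.

The second argument may be ignored. It allows a test to evaluate a hypothesis that was learned from other examples. Randomized procedures are covered by attaching an independent random seed to each example, which does not change Hellinger distances.

The learner takes one example from each of $n_0$ of its samples. These examples $z_1,\dots,z_{n_0}$ form the *pool*.

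**Definition 3** A *grouping* $\Gamma$ is a partition of $\{1,\dots,n_0\}$ into groups $G_1,\dots,G_k$, possibly empty. Let $p_j=|G_j|/n_0$, and let $Q_j$ be the empirical distribution of the examples in $G_j$ (of the whole pool, if $G_j$ is empty). We identify $\Gamma$ with the environment that picks $Q_j$ with probability $p_j$.

Let $\mathcal T$ be a finite set of tests of size $N$. We say that $\Gamma$ *$\epsilon$-simulates $\Pi$ on $\mathcal T$* if

$$|\Gamma^{(N)}T_w-\Pi^{(N)}T_w|\le\epsilon$$

for every $T\in\mathcal T$ and every $N$-tuple $w$ of pool examples.

Such a grouping serves as an integrated database. To run a procedure, pick a group and resample $N$ examples from it.

## 3 Integrating related samples

Fix $\mathcal T$, a sample size $m\le N$, and a number $\beta\le1/2$ whose inverse is an integer. Let $\Sigma=\{0,\beta,2\beta,\dots,1\}^{2k}$. We first single out functions that can be described by a few pool examples.

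**Definition 4**

1. A *row* is an event $\{z:T_w(v_1,\dots,v_{i-1},z,v_{i+1},\dots,v_N)=1\}$, where $T\in\mathcal T$ and all entries of $v$ and $w$ are pool examples.
2. For a map $\ell:Z\to\Sigma$, an *$\ell$-halfspace* is an event $\{z:c_0+\sum_jc_j\ell_j(z)>0\}$ with real coefficients.
3. A map $\ell$ is *short* if it is obtained from the zero map in at most $2/\beta^2$ steps. Each step adds $\pm\beta\mathbf 1_A$ to one coordinate and clips the result to $[0,1]$, where $A$ is a row or a halfspace of the current map.
4. The *short tests* are the functions $T_w$ of Definition 3 and, for short $\ell$ and $1\le t\le N$, the functions
$$(y_1,\dots,y_t)\mapsto\mathbf 1\Big[c_0+\sum_jc_j\prod_{i\le t}\ell_j(y_i)>0\Big].$$

Any two groupings can be imitated by distributions with short descriptions.

**Lemma 1** *Let $\Gamma$ have groups $G_1,\dots,G_k$ and let $\Gamma'$ have groups $G_{k+1},\dots,G_{2k}$. There are a short map $\ell$ and distributions $R_1,\dots,R_{2k}$ on the pool with two properties.*

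1. *The density of $R_j$ with respect to the empirical distribution of the pool is either proportional to $\ell_j$ or constant.*
2. *For every $j$ and every row or $\ell$-halfspace $A$, we have $p_j|Q_j(A)-R_j(A)|\le2\beta$.*

*Consequently, if $V$ is a test $T_w$, or a short test built from this $\ell$, and $V$ has $t$ arguments, then*

$$p_j|Q_j^tV-R_j^tV|\le2N\beta.\tag{3.1}$$

*Proof* Start with $\ell=0$, and put $e_j(i)=\mathbf 1[i\in G_j]-\ell_j(z_i)$. Suppose that for some $j$ and some row or current halfspace $A$, the number $n_0^{-1}\sum_ie_j(i)\mathbf 1_A(z_i)$ exceeds $\beta$ in absolute value. Add $\beta\mathbf 1_A$ to $\ell_j$ with the same sign, and clip.

The potential $n_0^{-1}\sum_{i,j}e_j(i)^2$ starts at $2$. Each addition lowers it by at least $2\beta^2-\beta^2$, and clipping does not raise it. So the process stops within $2/\beta^2$ steps.

Let $a_j$ be the average of $\ell_j$ over the pool. Give $R_j$ the density $\ell_j/a_j$, or the density $1$ if $a_j=0$. At termination, $|p_jQ_j(A)-a_jR_j(A)|\le\beta$ for all rows and halfspaces. Since $Z$ is a halfspace, $|p_j-a_j|\le\beta$. This gives property 2.

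For (3.1), replace $Q_j$ by $R_j$ one argument at a time. Each difference is an average of terms $Q_j(A)-R_j(A)$, where $A$ is obtained by fixing the other arguments of $V$ to pool examples. Such an $A$ is a row or an $\ell$-halfspace. $\square$

**Definition 5** A clustered environment *fits* $\Gamma$ if

$$|p_jQ_j^tV-\pi_j\bar P_j^tV|\le\beta$$

for every $j\le k$ and every short test $V$, where $t$ is the number of arguments of $V$.

Taking $V=1$ gives $|p_j-\pi_j|\le\beta$. Hence $p_j|Q_j(A)-\bar P_j(A)|\le2\beta$ for every halfspace $A$ of a short map.

Let $\Gamma^*$ be the unknown grouping that places each pool example according to the cluster of its task.

**Lemma 2** *If $n_0=\lceil(CkN/\beta)^C\ln(2|\mathcal T|/\delta)\rceil$, then $\Pi$ fits $\Gamma^*$ with probability at least $1-\delta/2$.*

*Proof* A short test is determined by at most $s=4N/\beta^2$ pool indices and a code that does not depend on the data. The code lists the coordinates, signs, members of $\mathcal T$ and argument positions used. It also lists the subsets of $\Sigma$ cut out by the halfspaces, and the final Boolean function on $\Sigma^t$. By Sauer's lemma there are at most $(|\Sigma|^N+1)^{2k+1}$ choices for each such subset or function. The logarithm of the number of descriptions is therefore at most $(kN/\beta)^{O(1)}\ln(2n_0|\mathcal T|)$.

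Consider first a fixed function $V$. The pairs consisting of a pool example and its cluster are i.i.d. Adding or removing one member of $G_j$ changes $|G_j|Q_j^tV$ by at most $t+1$. So changing one pair changes $p_jQ_j^tV$ by at most $4N/n_0$. Also, $t$ draws from $G_j$ repeat an index with probability at most $t^2/|G_j|$. So the expectation of $p_jQ_j^tV$ is within $N^2/n_0$ of $\pi_j\bar P_j^tV$.

Now fix a description. In computing $p_j$ and $Q_j$, replace the pairs named in the description by independent copies. This changes $p_jQ_j^tV$ by at most $4Ns/n_0$ and makes the data independent of $V$. By McDiarmid's inequality,

$$|p_jQ_j^tV-\pi_j\bar P_j^tV|\le\frac\beta2+\frac{4Ns+N^2}{n_0}\le\beta$$

except with probability $2\exp(-\beta^2n_0/(32N^2))$. A union bound over $j$ and the descriptions completes the proof. $\square$

An ordered pair $(\Gamma,\Gamma')$ is *in conflict* if $\Gamma^{(N)}T_w-\Gamma'^{(N)}T_w>\epsilon/2$ for some $T\in\mathcal T$ and some pool tuple $w$. A *referee of margin $\kappa$* for the pair is a function $U:Z^m\to[-1,1]$ such that every $(k,r)$-clustered $\Pi$ satisfies

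$$\Pi^{(m)}U\ge\kappa\ \text{ if }\Pi\text{ fits }\Gamma,\qquad \Pi^{(m)}U\le-\kappa\ \text{ if }\Pi\text{ fits }\Gamma'.$$

This condition does not involve the true environment, so the learner can choose referees from the pool alone.

**Definition 6** (Integration paradigm)

1. Form the pool from the first $n_0$ samples, with $n_0$ as in Lemma 2.
2. For each pair $(\Gamma,\Gamma')$ in conflict, average its referee over the remaining samples. Eliminate $\Gamma'$ if the average is positive, and $\Gamma$ otherwise. Output any grouping that was never eliminated.

**Proposition 1** *Suppose that $k\beta+r\sqrt N\le\epsilon/2$, and that for every pool each pair in conflict has a referee of margin $\kappa$. Let $\Pi$ be $(k,r)$-clustered. If*

$$n\ge\Big(\frac{CkN}{\beta\kappa}\Big)^C\ln\frac{2|\mathcal T|}\delta,$$

*then with probability at least $1-\delta$ the output $\epsilon$-simulates $\Pi$ on $\mathcal T$.*

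*Proof* Condition on a pool for which $\Pi$ fits $\Gamma^*$. There are at most $k^{2n_0}$ pairs, and at least $2\kappa^{-2}(2n_0\ln k+\ln(2/\delta))$ samples remain. By Hoeffding's inequality, with probability at least $1-\delta/2$ every comparison involving $\Gamma^*$ is decided in its favor. Then $\Gamma^*$ survives, and every survivor agrees with it to within $\epsilon/2$ on all $T_w$. Finally, Definition 5 and (2.1) give $|\Gamma^{*(N)}T_w-\Pi^{(N)}T_w|\le k\beta+r\sqrt N$. $\square$

## 4 Sample size bounds

It remains to build referees that read about $\sqrt N$ examples.

### 4.1 Background on single events

The two lemmas of this subsection are essentially known; see Pensia et al. (2024) for the first and Vinayak et al. (2019) for the second. We prove the forms that we need.

**Lemma 3** *Let $P,Q$ have densities $p,q$, and let $d(P,Q)\ge\eta$, where $0<\eta\le1$. Put $L=\lceil\log_2(2/\eta)\rceil$. There is an event $A$ with*

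$$\big|\sqrt{P(A)}-\sqrt{Q(A)}\big|\ge\frac{\eta}{4\sqrt L}.$$

*It has the form $\{q<a'p\}\setminus\{q<ap\}$ with $a<a'$, or this form with $p$ and $q$ exchanged.*

*Proof* Let $\gamma$ be the supremum of the left side over such events. For $0\le i<L$, let

$$A_i=\{(1-2^{-i})^2p\le q<(1-2^{-i-1})^2p\}.$$

Then $2^{-i-1}\sqrt{P(A_i)}\le\sqrt{P(A_i)}-\sqrt{Q(A_i)}\le\gamma$. So $A_i$ contributes at most $4^{-i}P(A_i)\le4\gamma^2$ to $d(P,Q)^2$. The rest of $\{q\le p\}$ contributes at most $4^{-L}\le\eta^2/4$. By symmetry, $\eta^2\le8L\gamma^2+\eta^2/2$. Only $2L$ events were used, so one of them attains the stated bound. $\square$

**Definition 7** Let $x$ be a real function on a set $\mathcal P$ of tasks, and let $B\ge1$. We say that $x$ *has $(\rho,\tau,m,B)$-ramps* on $\mathcal P$ if for every real $\theta$ there is $U:Z^m\to[-B,B]$ such that $u(P)=P^mU$ satisfies, on $\mathcal P$,

$$0\le u\le1,\qquad u\le\tau\ \text{ where }x\le\theta,\qquad u\ge1-\tau\ \text{ where }x\ge\theta+\rho.$$

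We call $u$ a *ramp at $\theta$*.

Adding a constant to $x$ preserves this property. So does replacing $x$ by $-x$ and $B$ by $2B$, as one sees by using $1-U$.

**Lemma 4** *For $\rho,\tau\le1/2$ there is $D=O(\rho^{-1}\ln(1/\tau))$ such that, for every event $A$ and every $m\ge2D$, the function $P\mapsto\sqrt{P(A)}$ has $(\rho,\tau,m,(m+1)e^{4D^2/m})$-ramps on the set of all tasks.*

*Proof* Write $p=P(A)=(1-\cos\varphi)/2$, so that $\sqrt p=|\sin(\varphi/2)|$. Take the function of $\sqrt p$ that equals $1/8$ up to $\theta$, equals $7/8$ from $\theta+\rho$ on, and is linear in between. As a function of $\varphi$ it is even, periodic and $O(1/\rho)$-Lipschitz. By Jackson's theorem it is within $1/8$ of a cosine polynomial of degree $O(1/\rho)$, which is a polynomial in $p$.

Compose this with the polynomial giving the probability of a majority of heads in $O(\ln(1/\tau))$ tosses. We obtain a polynomial $u(p)$ of degree at most $D$ with the required values.

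To estimate $u$, let $b_s(p)=\binom msp^s(1-p)^{m-s}$ and consider the operator

$$\mathcal Mg=\sum_{s=0}^m b_s\cdot(m+1)\int_0^1b_sg$$

(see Derriennic 1981). It is self-adjoint on $L^2[0,1]$. It sends $p^j$ to the expectation of $\prod_{i=1}^j\frac{S+i}{m+i+1}$, where $S\sim\mathrm{Bin}(m,p)$. Hence it preserves the polynomials of degree at most $D$, and its eigenvalues on them are

$$\prod_{i=1}^j\frac{m-i+1}{m+i+1}\ge e^{-4D^2/m},\qquad 0\le j\le D.$$

So $u=\mathcal Mg$ with $\|g\|_2\le e^{4D^2/m}$. Take $U=(m+1)\int b_Sg$, where $S$ is the number of examples that fall in $A$. $\square$

### 4.2 Ramps for a maximum

Separating one task from $k$ others may require $k$ different events. Multiplying $k$ ramps would multiply the sample size by $k$. The next lemma reduces this factor to a polylogarithmic one. The statistic it builds may be badly behaved on tasks outside the given cells.

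**Lemma 5** *Let $\mathcal P$ be the union of at most $K$ sets, called cells. Let $x_1,\dots,x_L$, with $L\ge2$, each vary by at most $\rho$ on each cell. Given $\tau'\le1/2$, put*

$$J=\lceil\log_2L\rceil+2,\qquad s=\Big\lceil64\ln\frac{2K}{\tau'}\Big\rceil,\qquad\tau=\min\Big\{(2L)^{-16J},\frac{\tau'}{4sJL}\Big\}.$$

*If every $x_a$ has $(\rho,\tau,m,B)$-ramps on $\mathcal P$, then $\max_ax_a$ has*

$$\big((3J+2)\rho,\ \tau',\ 2sJm,\ (3LB)^{2sJ}\big)\text{-ramps on }\mathcal P.$$

*Proof* Fix $\theta$. For $0\le j\le J$ put $\theta_j=\theta+3j\rho$ and $\omega_j=2^{j-J}$. Let $u_{a,j}$ be a ramp for $x_a$ at $\theta_j+\rho$. For $0\le j<J$ and $1\le b\le s$, draw a set $I_{j,b}\subseteq\{1,\dots,L\}$ by including each index with probability $\omega_j$, all choices being independent. Define

$$W(P)=\prod_{j<J}\prod_{b\le s}\Big(1-\sum_{a\in I_{j,b}}u_{a,j}(P)\Big)^2.$$

Fix a cell and a task $P_0$ in it, and let $\nu_j=|\{a:x_a(P_0)>\theta_j\}|$. Throughout the cell,

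$$u_{a,j}\le\tau\ \text{ if }x_a(P_0)\le\theta_j,\qquad u_{a,j}\ge1-\tau\ \text{ if }x_a(P_0)>\theta_{j+1}.\tag{4.1}$$

Call the cell *low* if $\omega_j\nu_j<1/2$ for all $j\le J$, and *high* otherwise.

*Low cells.* Let $P$ lie in a low cell, and let $X=\sum_{a\in I_{j,b}}u_{a,j}(P)$. Its mean $\mu$ is at most $\omega_j\nu_j+L\tau\le1$, and its variance is at most $\mu$. So $\mathbb E(1-X)^2\le(1-\mu)^2+\mu\le1$. By independence, $\mathbb EW(P)\le1$.

*High cells.* Since $\omega_0\nu_0\le1/4$, there is $j<J$ with $\omega_j\nu_j<1/2\le\omega_{j+1}\nu_{j+1}$. Say that $I_{j,b}$ *isolates* if it contains exactly one of the $\nu_j$ indices with $x_a(P_0)>\theta_j$, and that index has $x_a(P_0)>\theta_{j+1}$. This has probability

$$\nu_{j+1}\omega_j(1-\omega_j)^{\nu_j-1}\ge\tfrac14\cdot\tfrac12.$$

By Chernoff's bound, at least $s/16$ of these $s$ sets isolate, except with probability $e^{-s/64}$. Let $\mathcal G$ be the event that this happens for every high cell, so that $\Pr(\mathcal G)\ge1-\tau'/2$.

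By (4.1), the factor of $W$ belonging to an isolating set is at most $(L\tau)^2$ throughout the cell. Every other factor is at most $L^2$. On $\mathcal G$, every high cell therefore has

$$W\le L^{2sJ}\tau^{s/8}\le2^{-2sJ}\le\tau'.$$

*The ramp.* Put $u=1-\mathbb E[W\mathbf 1_{\mathcal G}]$. The two cases show that $0\le u\le1$ on $\mathcal P$, and that $u\ge1-\tau'$ on high cells.

If $\max_ax_a(P)\ge\theta_J+2\rho$, then any cell containing $P$ has $\nu_J\ge1$, and so is high. If $\max_ax_a(P)\le\theta$, then all $u_{a,j}(P)\le\tau$. In that case $W(P)\ge(1-L\tau)^{2sJ}\ge1-\tau'/2$, so $u(P)\le\tau'$.

Finally, $W$ is a product of $2sJ$ linear factors. Each has an unbiased estimate from $m$ examples that is bounded by $1+LB$. Multiply these estimates, computed on disjoint examples, and take the expectation against $\mathbf 1_{\mathcal G}$. Subtracting the result from $1$ gives an unbiased estimate of $u$ bounded by $1+(1+LB)^{2sJ}\le(3LB)^{2sJ}$. $\square$

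### 4.3 Simulating an arbitrary procedure

We can now prove the main result.

**Theorem 1** *There is an absolute constant $C$ with the following property. Let $Z$ be any domain, let $\mathcal T$ be a finite set of tests of size $N$, and put*

$$M=\frac{C\sqrt N}\epsilon\ln^{10}\frac{2Nk}\epsilon.$$

*Suppose that*

$$M\le m\le N\qquad\text{and}\qquad n\ge e^{M^2/m}\ln\frac{2|\mathcal T|}\delta.$$

*Then there is a learner that, given $n$ samples of size $m$ from any $(k,1/M)$-clustered environment $\Pi$, outputs with probability at least $1-\delta$ a grouping that $\epsilon$-simulates $\Pi$ on $\mathcal T$.*

*Proof* *Step 1: parameters.* Let $\Lambda=\ln(2Nk/\epsilon)$ and $M_0=\epsilon^{-1}\sqrt N\Lambda^{10}$, so that $M=CM_0$. The implied constants below do not depend on $C$. Put

$$\epsilon_0=\frac\epsilon8,\qquad\gamma=\frac{\epsilon_0}{8\sqrt{N\lceil\log_2(2\sqrt N/\epsilon_0)\rceil}},\qquad J=\lceil\log_2k\rceil+2,\qquad\rho=\frac\gamma{2(3J+2)^2}.$$

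Consider any function of the form

$$x=\min_{a}\max_{b}x_{ab},\qquad x_{ab}(P)=\pm\sqrt{P(A_{ab})}+c_{ab},\tag{4.2}$$

where $a$ and $b$ each take at most $k$ values. Suppose that each $x_{ab}$ varies by at most $\rho$ on each of at most $2k$ cells. The same then holds for each $\max_bx_{ab}$.

Apply Lemma 5 to the maxima, and then, after a change of sign, to the minimum. In both applications take $L=k$, repeating functions if necessary. We want final error $\epsilon_0/4$.

- The outer application has $s=O(\Lambda)$ and requires input error $e^{-O(\Lambda^2)}$.
- The inner application then has $s=O(\Lambda^2)$ and also requires input error $e^{-O(\Lambda^2)}$.

Together they multiply the sample size by a factor $g=O(\Lambda^5)$. The initial ramps come from Lemma 4, with $D=O(\Lambda^2/\rho)=O(\epsilon^{-1}\sqrt N\Lambda^{9/2})$. Since $gD=O(M_0)$, for large $C$ we can give each of them $\lfloor m/g\rfloor\ge2D$ examples.

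Thus $x$ has $(\gamma/2,\epsilon_0/4,m,B)$-ramps on the union of the cells, where

$$\ln B=O\big(g\Lambda+g^2D^2/m\big)=O(M_0^2/m).$$

Here we used $m\le N$, which gives $M_0^2/m\ge\Lambda^{20}$. Let $\beta$ be the largest inverse of an integer with

$$\beta\le\min\Big\{\Big(\frac{\epsilon_0}{4N}\Big)^2,\ \Big(\frac\rho8\Big)^4,\ \Big(\frac{\epsilon_0}{16kB}\Big)^2\Big\}.$$

For large $C$, the diameter $r=1/M$ satisfies $r\le\rho/4$ and $k\beta+r\sqrt N\le\epsilon/2$.

*Step 2: separating events.* Let $(\Gamma,\Gamma')$ be in conflict because of $T_w$, and number the groups as in Lemma 1. Put $F(Q)=Q^NT_w$. The mean of $F$ under $\Gamma$ exceeds its mean under $\Gamma'$ by more than $4\epsilon_0$. Integrating over $y\in[0,1]$, we find $y$ with

$$\Gamma(F\ge y)-\Gamma'(F>y-2\epsilon_0)>2\epsilon_0.$$

Call a group *heavy* if $p_j\ge\sqrt\beta$. Let $I$ be the set of heavy groups of $\Gamma$ with $F\ge y$. Let $I'$ be the set of heavy groups of $\Gamma'$ with $F\le y-2\epsilon_0$. Their total weights satisfy

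$$p(I)+p(I')>1+2\epsilon_0-2k\sqrt\beta.\tag{4.3}$$

In particular, both sets are nonempty.

Take $\ell$ and $R_j$ from Lemma 1, and let $a\in I$ and $b\in I'$. By (3.1),

$$F(R_a)-F(R_b)\ge2\epsilon_0-4N\sqrt\beta\ge\epsilon_0.$$

So $d(R_a,R_b)\ge\epsilon_0/\sqrt N$ by (2.1). Lemma 3 gives an event $A_{ab}$, the difference of two nested $\ell$-halfspaces, with $|\sqrt{R_a(A_{ab})}-\sqrt{R_b(A_{ab})}|\ge2\gamma$.

For heavy $j$, Lemma 1 gives $|Q_j(A_{ab})-R_j(A_{ab})|\le4\sqrt\beta$. The square roots therefore differ by at most $2\beta^{1/4}\le\rho/4$. Hence we can choose the sign in

$$x_{ab}(P)=\pm\Big(\sqrt{P(A_{ab})}-\sqrt{Q_a(A_{ab})}\Big)$$

so that $x_{ab}(Q_b)\ge\gamma$. Define $x$ by (4.2), with $a\in I$ and $b\in I'$. Then $x(Q_a)\le0$ for $a\in I$, and $x(Q_b)\ge\gamma$ for $b\in I'$.

*Step 3: the referee.* For each heavy group $j$ of either grouping, define the cell

$$\mathcal P_j=\{P:|x_{ab}(P)-x_{ab}(Q_j)|\le\rho/2\text{ for all }a,b\}.$$

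Let $u(P)=P^mU$ be the ramp for $x$ at $\gamma/4$ provided by Step 1. It lies in $[0,1]$ on all cells. It is at most $\epsilon_0/4$ on the cells of $I$, and at least $1-\epsilon_0/4$ on the cells of $I'$. On every task whatsoever, $|u|\le B$.

Suppose that a $(k,r)$-clustered $\Pi$ fits one of the two groupings, and index its clusters by the corresponding groups. For heavy $j$, Definition 5 gives $|\bar P_j(A_{ab})-Q_j(A_{ab})|\le4\sqrt\beta$. Since $r+2\beta^{1/4}\le\rho/2$, the whole of cluster $j$ lies in $\mathcal P_j$. The clusters of the other groups have total mass at most $2k\sqrt\beta$. Using $|\pi_j-p_j|\le\beta$, we get

$$\Pi^{(m)}U\le1-p(I)+\epsilon_0/4+3kB\sqrt\beta\quad\text{if }\Pi\text{ fits }\Gamma,$$

$$\Pi^{(m)}U\ge p(I')-\epsilon_0/4-3kB\sqrt\beta\quad\text{if }\Pi\text{ fits }\Gamma'.$$

By (4.3) and the choice of $\beta$, the second bound exceeds the first by at least $\epsilon_0$. Their midpoint $v$ lies in $[0,1]$. So $(v-U)/(2B)$ is a referee of margin $\kappa=\epsilon_0/(4B)$.

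Finally, $\ln(kN/(\beta\kappa))=O(M_0^2/m)$. For large $C$ the assumed $n$ satisfies Proposition 1. $\square$

The following corollary spells out what a simulation delivers. As in Ben-David and Schuller Borbely (2008), let $Er^P(h)$ be the error of a hypothesis $h$, let $[h]=\{h\circ f:f\in\mathcal F\}$, and let $Er^P([h])$ be the least error in $[h]$. When $\mathcal F$ is a group, this last quantity is the same for all $\mathcal F$-related tasks.

**Corollary 1** *Let $\mathcal A$ be any algorithm that reads $N$ examples. Under the conditions of Theorem 1, each of the following is achieved with probability at least $1-2\delta$. The three parts use $|\mathcal T|=2^{|\mathcal O|}$, $1$ and $N+1$ respectively, and parts 2 and 3 use $\epsilon=1/5$.*

1. *Let $\mathcal A$ have a finite output set $\mathcal O$. The learner finds a distribution within total variation $\epsilon$ of the output of $\mathcal A$ on a random task.*
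2. *Let $\vartheta$ be a parameter, in any metric space, that is common to all the tasks. Suppose that on each task $\mathcal A$ estimates $\vartheta$ to within $\alpha$ with probability at least $0.9$. The learner estimates $\vartheta$ to within $3\alpha$.*
3. *Let the tasks be $\mathcal F$-related, for a known group $\mathcal F$ of order at most $k$. Suppose that on each task $\mathcal A$ returns a hypothesis of error at most $e_0$ with probability at least $0.9$. The learner finds $h$ such that every task $P$ has*
$$Er^P([h])\le e_0+3\sqrt{\ln(20k)/(2N)}.$$

*Proof* For part 1, use the tests $\mathbf 1[\mathcal A(z)\in E]$ for $E\subseteq\mathcal O$.

For the other parts, note that some cluster $j$ contributes at least $n_0/k$ examples to the pool. Given the cluster labels, these are i.i.d. from $\bar P_j$. By (2.1), $\mathcal A$ succeeds on each of $\lfloor n_0/(kN)\rfloor$ disjoint $N$-tuples with probability at least $0.8$. So with probability at least $1-\delta$ it succeeds on some pool tuple.

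For part 2, let $T(z,w)$ indicate that $\mathcal A(z)$ and $\mathcal A(w)$ are within distance $2\alpha$. If $\mathcal A(w)$ is within $\alpha$ of $\vartheta$, then $\Pi^{(N)}T_w\ge0.9$. If it is farther than $3\alpha$, then $\Pi^{(N)}T_w\le0.1$. Output $\mathcal A(w)$ for a tuple $w$ that maximizes $\Gamma^{(N)}T_w$.

For part 3, put $\alpha=\sqrt{\ln(20k)/(2N)}$. For $0\le a\le N$, let $T^a(z,w)$ indicate that some member of $[\mathcal A(w)]$ makes at most $a$ mistakes on $z$. By Hoeffding's inequality, on any task the least empirical error in $[\mathcal A(w)]$ is within $\alpha$ of $Er^P([\mathcal A(w)])$ with probability at least $0.9$. Let $a(w)$ be the least $a$ with $\Gamma^{(N)}T^a_w\ge1/2$. Then

$$-\alpha\le a(w)/N-Er^P([\mathcal A(w)])\le\alpha+1/N\le2\alpha.$$

Output $\mathcal A(w)$ for a tuple $w$ that minimizes $a(w)$. $\square$

Part 3 carries out the first stage of the two-stage paradigm of Ben-David and Schuller Borbely, for any algorithm and with no VC assumption. In the second stage, the sample of the target task only has to choose among the at most $k$ members of $[h]$.

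## 5 Analysis of noisy labels under cyclic shifts

We now show that the rate in Theorem 1 is optimal up to its logarithmic factors. This holds even when $\mathcal F$ is a known abelian group and only one bit has to be learned. Labels in this section are $\pm1$.

Say that two $\mathcal F$-orbits of tasks are *$N$-distinguishable* if some test on $N$ examples names the orbit of any of their tasks with probability at least $0.9$. Let $\Pi_0$ and $\Pi_1$ be the uniform environments on the two orbits. A $(1/5)$-simulation on this test would tell them apart.

**Theorem 2** *Let $q\ge3$ and $40q^2\le N$, and let $\mathcal F$ be the group of shifts of $\mathcal X=\mathbb Z_q$. There are two $N$-distinguishable orbits with the following properties.*

1. *If $m<q$, then $\Pi_0^{(m)}=\Pi_1^{(m)}$.*
2. *If $220mq\le N$, then any learner that identifies each of $\Pi_0,\Pi_1$ with probability $2/3$ from $n$ samples of size $m$ needs*
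$$n\ge\frac15\Big(\frac N{110mq}\Big)^{q/2}.$$

*Proof* Let $a^2=40q^2/N$. Under $P_\varphi$, the point $x$ is uniform and the label $y$ has conditional mean $a\cos(2\pi x/q-\varphi)$. A unit shift adds $2\pi/q$ to $\varphi$. The two orbits are given by the even and the odd multiples of $\pi/q$.

The mean of $ye^{2\pi ix/q}$ is $\frac a2e^{i\varphi}$, and the $2q$ possible means are at least $a/q$ apart. By Chebyshev's inequality, rounding the empirical mean of $N$ examples fails with probability at most $4q^2/(a^2N)=0.1$. So the orbits are $N$-distinguishable.

With respect to the uniform distribution, $P_\varphi^m$ has density

$$\sum_{S\subseteq\{1,\dots,m\}}a^{|S|}\prod_{t\in S}y_t\cos(2\pi x_t/q-\varphi).$$

A term with $|S|<q$ is a trigonometric polynomial in $\varphi$ of degree less than $q$, so it has the same average on both orbits. This proves part 1.

Terms with different $S$ are orthogonal. By the Cauchy–Schwarz inequality,

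$$\mathrm{TV}(\Pi_0^{(m)},\Pi_1^{(m)})^2\le\sum_{j\ge q}\binom mja^{2j}\le\sum_{j\ge q}\Big(\frac{ema^2}q\Big)^j\le2\Big(\frac{110mq}N\Big)^q.$$

A successful learner needs $n\cdot\mathrm{TV}(\Pi_0^{(m)},\Pi_1^{(m)})\ge1/3$, which gives part 2. $\square$

Let $k\ge\sqrt N$. Part 1 with $q=\lfloor\sqrt{N/40}\rfloor$ shows that simulating every test requires $N=O(m^2)$. Part 2 with $q=\lfloor N/(220m)\rfloor$ then shows that it requires $N=O(m\log(2n))$. Together with Theorem 1, this establishes (1.1).

The next theorem shows that a power of $\log k$ must appear in the sample size.

**Theorem 3** *Let $q\ge2$, $s\ge1$ and $800q^2s\le N$. There is an abelian group $\mathcal F$ of order at most $(2q)^s$ with two $N$-distinguishable orbits such that $\Pi_0^{(m)}=\Pi_1^{(m)}$ for all $m\le qs/10$.*

*Proof* A Hamming ball of radius $s/10$ in $\mathbb F_2^s$ has fewer than $2^{s/2}$ points. The greedy construction therefore gives a linear code $\mathcal C^\perp$ of dimension more than $s/2$ and minimum distance more than $s/10$. Its dual $\mathcal C$ has fewer than $2^{s/2}$ words, so some vector $v$ is at distance more than $s/10$ from $\mathcal C$.

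Let $\mathcal X=\{1,\dots,s\}\times\mathbb Z_{2q}$. A vector $b\in\mathbb Z_{2q}^s$ acts by $(j,x)\mapsto(j,x+b_j)$. Let $\mathcal F=\{b:b\bmod2\in\mathcal C\}$. Under $P_b$, the point $(j,x)$ is uniform and the label has conditional mean $\cos(\pi(x-b_j)/q)$. The two orbits are given by $b\bmod2\in\mathcal C$ and $b\bmod2\in v+\mathcal C$.

For each $j_0$, the statistic $s\,\mathbf 1[j=j_0]\,ye^{i\pi x/q}$ has mean $\frac12e^{i\pi b_{j_0}/q}$ and second moment $s$. Rounding its empirical mean recovers $b_{j_0}$ except with probability $4q^2s/N\le1/200$. By Markov's inequality, with probability at least $0.9$ at most $s/20$ coordinates are wrong. This determines the orbit.

The probability of any $m$ examples under $P_b$ is a linear combination of the characters $e^{i\pi\langle\xi,b\rangle/q}$ with $\xi\in\mathbb Z^s$ and $\|\xi\|_1\le m$. A character that is nontrivial on $\mathcal F$ averages to zero on both orbits. One that is trivial on $\mathcal F$ has $\xi=q\xi'$ with $\xi'\bmod2\in\mathcal C^\perp$. Since $\|\xi'\|_1\le s/10$, this codeword is zero, and the character is identically $1$. $\square$

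For large $N$ and $\sqrt N\le k\le2^N$, take $s=\min\{\lfloor2\ln k/\ln N\rfloor,\lfloor N/3200\rfloor\}$ and $q=\lfloor\sqrt{N/(800s)}\rfloor$. It follows that $m\ge c\sqrt{N\ln k/\ln N}$ is necessary, however many tasks there are.

## 6 Analysis of finite sets of tasks

Theorem 1 says little when $\log k$ is a large power of $N$, and it always asks for more than polynomially many samples. For environments with at most $k$ tasks, we now prove two bounds that cover these cases. Both rest on comparing $\Pi^{(N)}$ with $\Pi^{(m)}$.

**Notation** In the next two lemmas, $\Pi$ and $\Pi'$ are environments on a finite domain, with at most $k$ tasks each. Put $\Delta_t=\mathrm{TV}(\Pi^{(t)},\Pi'^{(t)})$, which is nondecreasing in $t$. Write $\Pi-\Pi'=\sum_{j=1}^{2k}\sigma_j\delta_{P_j}$, where $|\sigma_j|\le1$ and $\sum_j|\sigma_j|\le2$.

**Lemma 6** *If $2k-1\le N$, then $\Delta_N\le2(2N)^{2k}\Delta_{2k-1}$.*

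*Proof* Let $F(P)=P^NV$ for some $V:Z^N\to\{0,1\}$. The interpolation theorem of Kergin (1980), in the form given by Micchelli (1980), states that at each $P\in\{P_1,\dots,P_{2k}\}$,

$$F(P)=\sum_{t=0}^{2k-1}\int D^tF\Big(\sum_{i=1}^{t+1}s_iP_i\Big)[P-P_1,\dots,P-P_t]\,ds.$$

Here the integral is over the simplex of probability vectors $s$, with total volume $1/t!$.

In term $t$, replace the $t$ occurrences of $P$ by the point masses of $t$ independent examples. By multilinearity this is an unbiased estimate of the term, and it is bounded by $2^t\binom Nt$. So $F$ agrees on all the $P_j$ with the mean of a statistic of $2k-1$ examples that is bounded by $(2N)^{2k}$. The claim follows. $\square$

**Lemma 7** *For $m\le N$, we have $\Delta_N\le3k^2(\Delta_m+e^{-m})^{c(m/N)^3}$.*

*Proof* Put $\xi=\Delta_m+e^{-m}$; we may assume $\xi\le1$. Fix $i$, let $z\sim P_i^N$, and define for complex $\lambda$

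$$g_z(\lambda)=\sum_j\sigma_j\prod_{t=1}^N\Big(1+\lambda\Big(\frac{P_j(z_t)}{P_i(z_t)}-1\Big)\Big),\qquad\Phi(\lambda)=\frac1{2k}\,\mathbb E|g_z(\lambda)|^{1/2}.$$

The function $\Phi$ is a finite sum of log-subharmonic functions, so $\log\Phi$ is subharmonic. We bound $\Phi$ near zero and on a complex domain, and deduce a bound at $\lambda=1$.

*Near zero.* Let $0\le\lambda\le\lambda_0=m/(8N)$. Then $\mathbb E|g_z(\lambda)|$ is at most the $\ell_1$ norm of $\sum_j\sigma_j((1-\lambda)P_i+\lambda P_j)^N$. Expanding the product bounds this norm by $2\,\mathbb E\Delta_S$, where $S\sim\mathrm{Bin}(N,\lambda)$. Since $\Pr(S>m)\le(e/8)^m\le e^{-m}$, we get $\mathbb E|g_z(\lambda)|\le2\xi$. Hence $\Phi\le\sqrt\xi$ on $[0,\lambda_0]$.

*On a domain.* Let $\psi(y)=\frac12+\frac y2+\frac{y^2}{16}$, which is increasing for $y>-4$, and let

$$\Omega=\{a+\mathrm ib:\ 0<a<1.1,\ b^2<a^2\psi(-a)\}.$$

For $\lambda=a+\mathrm ib\in\Omega$, $x\ge-1$ and $y=ax$, we have

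$$(1+y/2)^4-|1+\lambda x|^2=y^2\big(\psi(y)-b^2/a^2\big)\ge0.$$

So $|1+\lambda x|^{1/2}\le1+ax/2$. The variable $x=P_j(z_t)/P_i(z_t)-1$ has mean at most zero. By independence and the subadditivity of the square root, $\Phi\le1$ on $\Omega$.

*At $\lambda=1$.* The two-constant theorem (Ransford 1995) gives $\Phi(1)\le\xi^{\omega/2}$, where $\omega$ is the harmonic measure of the slit $[0,\lambda_0]$ in $\Omega\setminus[0,\lambda_0]$, seen from $1$. We claim that $\omega\ge c\lambda_0^3$.

The domain $\Omega$ contains the sector $0<|\lambda|<1/3$, $|\arg\lambda|<\pi/6$. The map $\chi(\lambda)=2\zeta/(1-\zeta^2)$, with $\zeta=(3\lambda)^3$, takes this sector conformally onto the right half-plane. In the slit sector, the harmonic measure of the slit seen from $1/4$ is therefore

$$\frac2\pi\arcsin\frac{\chi(\lambda_0)}{\chi(1/4)}\ge c\lambda_0^3.$$

Enlarging the sector to $\Omega$ only increases this measure. Harnack's inequality in the fixed domain $\Omega\setminus[0,1/8]$ moves the base point from $1/4$ to $1$ at the cost of a constant factor. This proves the claim.

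Finally, assign each $z\in Z^N$ to an index $i$ that maximizes $P_i^N(z)$. For that $i$ we have $|g_z(1)|\le2$, so

$$\Big|\sum_j\sigma_jP_j^N(z)\Big|=P_i^N(z)|g_z(1)|\le\sqrt2\,P_i^N(z)|g_z(1)|^{1/2}.$$

Summing over $z$ and $i$ gives $2\Delta_N\le\sqrt2\,(2k)^2\xi^{\omega/2}$. $\square$

**Theorem 4** *Let $Z$ be any domain, let $\mathcal T$ be a finite set of tests of size $N$, and let $m\le N$. For environments with at most $k$ tasks, the integration paradigm $\epsilon$-simulates $\Pi$ on $\mathcal T$ with probability at least $1-\delta$ under either of the following conditions.*

1. $m\ge2k-1$ *and* $n\ge(2N/\epsilon)^{Ck}\ln(2|\mathcal T|/\delta)$.
2. $m\ge CN^{3/4}\ln^{1/4}(k/\epsilon)$ *and* $n\ge N^C(k/\epsilon)^{C(N/m)^3}\ln(2|\mathcal T|/\delta)$.

*Proof* By Lemmas 6 and 7 there is $\eta\le\epsilon$ such that $\Delta_m\le\eta$ implies $\Delta_N\le\epsilon/4$. In case 1, take $\eta=\epsilon/(8(2N)^{2k})$. In case 2, take $\eta=\frac12(\epsilon/(12k^2))^{(N/m)^3/c}$, with $c\le1$ from Lemma 7. The condition on $m$ ensures that $e^{-m}\le\eta$. Let $r=0$ and $\beta=1/\lceil16kN/\eta\rceil$.

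Let $(\Gamma,\Gamma')$ be in conflict. Replace each $Q_j$ by the distribution $R_j$ of Lemma 1, obtaining environments $\tilde\Gamma$ and $\tilde\Gamma'$ on the pool. By (3.1),

$$\mathrm{TV}(\tilde\Gamma^{(N)},\tilde\Gamma'^{(N)})>\epsilon/2-4kN\beta\ge\epsilon/4.$$

Hence $\mathrm{TV}(\tilde\Gamma^{(m)},\tilde\Gamma'^{(m)})>\eta$.

This distance is attained by the set on which the density of $\tilde\Gamma^{(m)}$ exceeds that of $\tilde\Gamma'^{(m)}$. By property 1 of Lemma 1, this set is defined by a short test $V$ built from $\ell$. Suppose that $\Pi$ fits $\Gamma$. Then Definition 5 and (3.1) give

$$|\Pi^{(m)}V-\tilde\Gamma^{(m)}V|\le k\beta+2kN\beta\le\eta/4,$$

and the same holds for $\Gamma'$. So $V-\frac12(\tilde\Gamma^{(m)}V+\tilde\Gamma'^{(m)}V)$ is a referee of margin $\eta/4$. Apply Proposition 1. $\square$

Corollary 1 holds under these conditions too, with the same proof. By part 1, a fixed finite $\mathcal F$ requires only a constant number of examples per task and polynomially many tasks. Theorem 2 shows that the exponent must grow linearly with $k$. By part 2, when $\log k=o(N)$ the sample size per task can be cut by any constant factor with a number of tasks polynomial in $N$ and $k$.

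We also obtain an exact condition under which multiple tasks help for every procedure.

**Corollary 2** *Let $k=k(N)$, and take $\epsilon=\delta=1/5$. The following are equivalent.*

1. *For some $m=o(N)$, every test of size $N$ can be simulated from finitely many samples of size $m$, whenever the tasks are $\mathcal F$-related with $|\mathcal F|\le k$.*
2. $\log k=o(N)$.

*Proof* Part 2 of Theorem 4 shows that the second statement implies the first. Conversely, apply Theorem 3 with $q=2$ and $s=\min\{\lfloor\log_4k\rfloor,\lfloor N/3200\rfloor\}$. It shows that $m>s/5$ is necessary, so $m=o(N)$ forces $\log k=o(N)$. $\square$

## 7 Conclusions and future work

We have determined, up to logarithmic factors, the worst-case rate at which samples from related tasks can be exchanged for examples from one task. The rate does not depend on the domain or on a hypothesis class. The transformations enter only through the number of distinguishable tasks that they produce, so they may be unknown, non-invertible or approximate. Particular problems, such as learning rectangles, can enjoy much better rates.

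Two limitations remain. The least sufficient sample size lies between $c\sqrt{N\log k/\log N}$ and $C\sqrt N\log^{10}(Nk)$ when $\sqrt N\le k\le2^N$, and we have not determined the correct power of $\log k$. Also, our bounds concern only the amount of data, since the paradigm enumerates all groupings of the pool. It would be valuable to know for which efficient procedures the simulation can be carried out in time polynomial in the size of its input.
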